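# A Dichotomy for Model Free Variable Selection with Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Summary.** Inverse regression is called model free because its assumptions are meant to concern only the predictors. We ask which predictor distributions allow efficient variable selection for every regression. We answer this for normal predictors whose correlation matrices have eigenvalues bounded away from zero and are otherwise arbitrary. For fixed numbers of relevant predictors, and up to passing to subsequences in the dimension $p$, there are two cases. In the first, every linear combination of almost every small set of predictors has average squared correlation $p^{-o(1)}$ with all the predictors. Inverse regression augmented by a random projection then selects correctly on almost all supports, for any fixed regression, from $p^{o(1)}$ observations in $p^{1+o(1)}$ steps. In the second case, polynomial time selection with an exponent free of the regression is possible if and only if the same is true of learning sparse parities with noise, which is conjectured to be false. Algorithms may use real arithmetic and precomputed constants. A similar dichotomy holds for worst case supports.

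**Keywords:** Computational complexity; Coverage condition; Inverse regression estimation; Noisy parity; Sufficient dimension reduction; Variable selection

## 1. Introduction

Sufficient dimension reduction describes the regression of a response $Y$ on $X\in\mathbb R^p$ through the *central subspace* $\mathcal S_{Y|X}$, the smallest subspace $\mathcal S$ with $Y\perp\!\!\!\perp X\mid P_{\mathcal S}X$. This subspace also identifies the relevant predictors. The smallest set $\mathcal A$ with $Y\perp\!\!\!\perp X_{\mathcal A^c}\mid X_{\mathcal A}$, which we call the support, indexes the nonzero rows of any basis of $\mathcal S_{Y|X}$ (Cook, 2004). Variables can therefore be selected before a model is built (Li, Cook and Nachtsheim, 2005).

Bondell and Li (2009) proved selection consistency, with $p$ fixed, for shrinkage versions of the inverse regression estimators of Cook and Ni (2005). They regard these methods as model free because their conditions fall on the distribution of $X$ and not on that of $Y|X$. One condition is not of this kind: the inverse moments must span the whole central subspace. This *coverage condition* fails for sliced inverse regression (Li, 1991) already when $Y=X_1X_2$ and $X$ is centred normal. Later sparse estimators retain a condition of this type (Chen, Zou and Cook, 2010; Lin, Zhao and Liu, 2019; Qian, Ding and Cook, 2019).

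Some restriction is unavoidable, since no test for the redundancy of a set of predictors is consistent over all distributions (Sutherland, 2026). For regular designs a search over subsets removes the need for coverage (Comminges and Dalalyan, 2012), but it takes about $p^s$ steps when $s$ predictors are relevant. The open question is which conditions on $X$ alone allow *efficient* selection for *every* regression.

Two lines of work bear on this question. The first fixes an independent or isotropic design and classifies the regressions by difficulty (Damian et al., 2024; Joshi, Misiakiewicz and Srebro, 2024; Damian, Lee and Bruna, 2025). For example, consider a single index with $s=o(\sqrt p)$ nonzero coefficients whose first informative inverse moment has order $k$. It can be learned from about $s^k$ observations, and efficient statistical query algorithms need that many (Chen et al., 2026).

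The second line exhibits favourable designs. These include randomly shifted predictors (Kalai, Samorodnitsky and Teng, 2009; Cornacchia, Mikulincer and Mossel, 2025), a covariance spike aligned with a single index (Ba et al., 2023; Mousavi-Hosseini et al., 2023), and clustered predictors whose latent variables determine the response (Cornacchia and Massoulié, 2026). These results give sufficient conditions and do not characterize the favourable designs.

In this article we give a characterization for normal predictors. Its positive half is an inverse regression estimator whose coverage follows from a condition on the correlations. Its negative half embeds the sparse noisy parity problem in *every* design that violates the condition. This is a reduction, so it is not limited to moment methods or statistical queries. A reverse reduction shows that no design is harder than noisy parity. If noisy parity is hard, then whenever any efficient model free method exists, inverse regression is one.

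Section 2 defines signal strength and tractability. Section 3 presents the estimator, Section 4 gives the dichotomy with examples, and Section 5 discusses its scope. All proofs are in the Appendix.

## 2. Dimension Reduction and Variable Selection without Coverage

### 2.1. Signal strength in the absence of a model

Throughout, $Y$ is real, $p\ge3$, and

$$X\sim N(0,\Sigma),\qquad \Sigma_{jj}=1,\qquad \Sigma\succeq\kappa I_p, \tag{1}$$

for a fixed $\kappa>0$. A *design* is a sequence of such matrices $\Sigma=\Sigma_p$. We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $B_j$ for row $j$ of a matrix $B$.

The central subspace exists because $X$ has a positive density (Cook, 1998). Let $d\ge1$ be its dimension and $\eta$ a basis with $\eta^{\mathsf T}\Sigma\eta=I_d$. Put $Z=\eta^{\mathsf T}X$ and $\eta_{\min}=\min_{j\in\mathcal A}\|\eta_j\|$.

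We slice the response cumulatively, as in Zhu, Zhu and Feng (2010). Let $y_1=0,y_2,\ldots$ enumerate the rationals, and define

$$g_b(Y)=\mathrm{Ind}(Y\le y_b),\qquad f_b(z)=E\{g_b(Y)\mid Z=z\},\qquad \Phi_b(w)=Ef_b(Z+w).$$

The tensor $c_{b,l}=\nabla^l\Phi_b(0)$ equals $E\{g_b(Y)\mathrm{He}_l(Z)\}$, where $\mathrm{He}_l$ is the Hermite tensor of order $l$. It is thus an inverse moment of order $l$. Let $c_{b,l}[v]$ be its contraction with $v\in\mathbb R^d$ in one argument, and set

$$\delta(h,k)=\min_{\|v\|=1}\ \sum_{b=1}^h\sum_{l=1}^k\frac{\|c_{b,l}[v]\|^2}{(l-1)!}. \tag{2}$$

Neither $\delta(h,k)$ nor $\eta_{\min}$ depends on the choice of $\eta$. Parseval's identity gives $\delta(h,k)\le hk$. The usual coverage condition asks that $\delta(h,1)>0$ for some $h$. Once $k$ is free there is no condition left.

**Proposition 1** *(a) For every regression, $\delta(h,k)>0$ when $h$ and $k$ are large enough.*

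*(b) Fix a conditional distribution of $Y$ given $s$ arguments that depends on each of them. There are $h,k$ and $\sigma>0$ such that $\delta(h,k)\eta_{\min}^2\ge\sigma$ for every $p$, every $\Sigma$ satisfying (1), and every choice of $s$ predictors as the arguments.*

### 2.2. Tractable variable selection

A *step* is a real arithmetic operation, a comparison, or the drawing of an observation or of a standard normal or uniform variable. An algorithm in dimension $p$ may use constants precomputed from $p$ and $\Sigma_p$. All these constants are counted among its steps.

**Definition 1** Selection is *tractable on all supports* if there is a constant $c$ with the following property. For all $s,h,k$, some algorithm, given $\sigma\in(0,1]$, takes $O\{(p/\sigma)^c\}$ steps and, for large $p$, returns $\mathcal A$ with probability at least $2/3$ whenever

$$|\mathcal A|\le s,\qquad \delta(h,k)\eta_{\min}^2\ge\sigma. \tag{3}$$

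Selection is *tractable on almost all supports* if the guarantee may fail on an exceptional family of supports. This family must not depend on $\sigma$ or on $Y|X_{\mathcal A}$, and must contain a vanishing fraction of the sets of each size up to $s$.

The implied constant may depend on $s,h,k$, but the exponent $c$ may not. This excludes exhaustive search. Tractability is a property of the design alone.

**Definition 2** In the *sparse noisy parity* problem one observes independent copies of $(\omega,Y)$. Here $\omega$ is uniform on $\{\pm1\}^N$, $Y\in\{\pm1\}$, and

$$E(Y\mid\omega)=\beta\chi_{\mathcal I}(\omega),\qquad \chi_{\mathcal I}(\omega)=\prod_{i\in\mathcal I}\omega_i.$$

The set $\mathcal I$, of size $m$, and the bias $\beta\in[\beta_0,1]$ are unknown. The problem is *easy* if there is a constant $c$ such that, for every $m$, some algorithm given $\beta_0$ takes $O\{(N/\beta_0)^c\}$ steps and, for large $N$, finds $\mathcal I$ with probability at least $1/2$.

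The problem is widely conjectured not to be easy, even for constant $\beta_0$. Known algorithms have exponents that grow linearly in $m$; that of Valiant (2015) takes about $N^{0.8m}$ steps.

## 3. Augmented Inverse Regression Estimation

### 3.1. Augmented inverse regression estimator

Let $W\succeq0$ be a $p\times p$ matrix with $\mathrm{tr}(\Sigma W)=1$. The default choice $W=I_p/p$ needs no knowledge of $\Sigma$. Draw, once, a $p\times L$ matrix $G$ with independent $N(0,W)$ columns. To each observation attach

$$F=G^{\mathsf T}X+\xi,$$

with fresh independent noise $\xi\sim N(0,I_L)$. Let $T\in\mathbb R^H$ list the products of $g_1(Y),\ldots,g_h(Y)$ with the monomials in $F$ of degree less than $k$. Conditionally on $G$, define

$$\tilde X=X-E(X\mid F),\qquad \Psi=\mathrm{Var}(\tilde X),\qquad \theta=\Psi^{-1}E(\tilde XT^{\mathsf T}).$$

The $p\times H$ matrix $\theta$ consists of first inverse moments for the augmented response $(Y,F)$. Conditioning on further variables is familiar from partial and sequential dimension reduction (Chiaromonte, Cook and Li, 2002; Yin and Hilafu, 2015). Its role here is to shift the mean of $Z$, which exposes the higher moments as in Cornacchia, Mikulincer and Mossel (2025).

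**Proposition 2** *For every $G$ and every regression, $\theta=\eta\gamma$ for a $d\times H$ matrix $\gamma$. Let $R=\mathrm{Cov}(Z,F)\mathrm{Var}(F)^{-1/2}$. If $\mathrm{tr}(G^{\mathsf T}\Sigma G)\le2L$, then*

$$\gamma\gamma^{\mathsf T}\succeq c_0\,\delta(h,k)\,\lambda_{\min}(RR^{\mathsf T})^{k-1}I_d,$$

*where $c_0>0$ depends only on $k$ and $L$.*

The size of $R$ is governed by the index

$$\rho_W(\mathcal S)=\min_{u\in\mathcal S,\ u\ne0}\frac{u^{\mathsf T}\Sigma W\Sigma u}{u^{\mathsf T}\Sigma u}\in[0,1].$$

We write $\rho_W(\mathcal A)$ when $\mathcal S$ consists of all vectors supported on $\mathcal A$, so that $\rho_W(\mathcal S_{Y|X})\ge\rho_W(\mathcal A)$. For $W=I_p/p$ we drop the subscript, and then

$$\rho(\mathcal A)=\min_{u\ne0}\ \frac1p\sum_{j=1}^p\mathrm{corr}^2(u^{\mathsf T}X_{\mathcal A},X_j). \tag{4}$$

That a random direction can be well correlated with an index under strong anisotropy was used by Mousavi-Hosseini et al. (2023).

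### 3.2. Computations

Let $\mathbf X,\mathbf F,\mathbf T$ be the data matrices from $n$ independent observations. Let $Q$ project onto the orthogonal complement of the columns of $\mathbf F$. For $J\subseteq\{1,\ldots,p\}$, put

$$D(J)=\min\big\{n^{-1}\|Q(\mathbf T-\mathbf XB)\|^2:\ B_j=0\text{ for }j\notin J\big\}.$$

When $\hat\Psi=\mathbf X^{\mathsf T}Q\mathbf X/n$ is invertible, the objective is, up to a constant, the quadratic discrepancy of Cook and Ni (2005) with weight $I_H\otimes\hat\Psi$. It remains defined for $p>n$ and needs no initial estimator. We use the Mallows type criterion

$$n\,\frac{D(J)}{D(\emptyset)}+\phi|J|,\qquad \phi=a\log p. \tag{5}$$

Start from $J=\emptyset$. Make any single addition or deletion that lowers (5) by more than $\phi/2$, and stop when there is none. If $D(\emptyset)=0$, stop at once. Denote the final set by $\mathcal A_n$ and its minimizer $B$ by $\hat\theta$.

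This search, and the way we analyse its stopping point, follow the forward–backward method of Zhang (2011). There are at most $2n/\phi$ moves. For fixed $h,k,L$, the search takes $O(n^3p)$ steps once $G$ is drawn.

### 3.3. Finite sample properties

**Theorem 1** *Assume (1). Let $\varepsilon>0$, $L\ge16d$ and $a\ge\{48(1+2L)/\kappa\}^2$. There is a constant $C$, depending only on $\kappa,h,k,L,a,\varepsilon$, such that if*

$$n\,\delta(h,k)\,\rho_W(\mathcal S_{Y|X})^{k-1}\eta_{\min}^2\ \ge\ C\log p, \tag{6}$$

*then the following hold with probability at least $1-\varepsilon-2e^{-L/32}-1/p$.*

*(a) Coverage: $\mathrm{Span}(\theta)=\mathcal S_{Y|X}$.*

*(b) Exact selection: $\mathcal A_n=\mathcal A$, so that $\hat\theta$ equals the fit computed with $\mathcal A$ known.*

*(c) Root-$n$ estimation: $\|\Sigma^{1/2}(\hat\theta-\theta)\|^2\le C|\mathcal A|/n$.*

The number $s$ of relevant predictors may grow with $p$. Suppose that the law of $(Z,Y)$ is fixed, that $\rho_W(\mathcal S_{Y|X})$ is bounded away from zero, and that $\eta_{\min}^2$ is of order $1/s$. For $h$ and $k$ large enough, (6) then asks for a sample of order $s\log p$, whatever that law is. This is the familiar order for the linear model (Wainwright, 2009).

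## 4. The Dichotomy

### 4.1. Almost all supports

Let $\pi_p(s,\alpha)$ be the fraction of sets of size $s$ with $\rho(\mathcal A)<p^{-\alpha}$. We call a design

- *pervasive* if $\pi_p(s,\alpha)\to0$ for every $s$ and every $\alpha>0$;
- *fragmented* if $\liminf_p\pi_p(s,\alpha)>0$ for some $s$ and some $\alpha>0$.

A design that is not pervasive is fragmented along a subsequence. The next theorem is our main result. It uses no unproved hypothesis.

**Theorem 2** *Consider any design satisfying (1).*

*(a) If it is pervasive, selection is tractable on almost all supports. For fixed $s,h,k$, the estimator of Section 3 with $W=I_p/p$ achieves this with $p^{o(1)}/\sigma$ observations and $p^{1+o(1)}/\sigma^3$ steps.*

*(b) If it is fragmented, selection is tractable on almost all supports if and only if sparse noisy parity is easy.*

The difficulty in (b) is not caused by small coefficients. The reduction needs only an algorithm that reports no irrelevant predictor and finds those with $\|\eta_j\|$ above a fixed constant. Nor is it caused by ignorance of $\Sigma$, which the algorithm may know.

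### 4.2. All supports

If no support may be excluded, the projection should be adapted to the design. Define

$$\rho_s^*=\max_W\ \min_{|\mathcal A|=s}\rho_W(\mathcal A).$$

**Theorem 3** *Consider any design satisfying (1).*

*(a) If $\rho_s^*=p^{-o(1)}$ for every $s$, selection is tractable on all supports. The estimator of Section 3 with a maximizing $W$ achieves the bounds of Theorem 2(a), once $G$ is drawn.*

*(b) If there are $s$ and $\alpha>0$ with $\rho_s^*\le p^{-\alpha}$ for all large $p$, selection is tractable on all supports if and only if sparse noisy parity is easy.*

**Corollary 1** *Suppose that sparse noisy parity is not easy along any infinite set of dimensions $N$. Under (1), selection is tractable on almost all supports if and only if the design is pervasive. It is tractable on all supports if and only if $\rho_s^*=p^{-o(1)}$ for every $s$.*

Under this hypothesis there is no intermediate case. If selection on almost all supports is possible with some fixed exponent, it is possible in time nearly linear in $p$.

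### 4.3. Examples

*Weak dependence.* Both $\rho(\mathcal A)$ and $\rho_1^*$ are at most $\lambda_{\max}(\Sigma)/p$; for the latter, average $(\Sigma W\Sigma)_{jj}$ over $j$. Every design with $\lambda_{\max}(\Sigma)\le p^{1-\alpha}$ therefore falls under part (b) of both theorems. This includes the autoregressive design simulated by Bondell and Li (2009).

*Blocks.* Split the predictors into $r$ independent blocks of equal size, with correlation $1/2$ within blocks. If $\mathcal A$ meets each block at most once, then $\rho(\mathcal A)\ge1/(4r)$. The design is thus pervasive when $r\to\infty$ and $r=p^{o(1)}$. It is fragmented when $r\ge p^\alpha$, by the previous example. It is also fragmented when $r$ is bounded, because the difference of two predictors in one block gives the value $1/(2p)$ in (4).

*Many factors.* Let $\Sigma=(I_p+\Lambda\Lambda^{\mathsf T})/2$, where $\Lambda$ is $p\times r$ with independent symmetric entries $\pm r^{-1/2}$ and $r=\lceil\log^2p\rceil$. Fix $s$. By Hoeffding's inequality and Gershgorin's theorem, with probability tending to one, $\Lambda^{\mathsf T}\Lambda\succeq pI_r/(2r)$ and $\|\Lambda^{\mathsf T}u\|^2\ge\|u\|^2/2$ for all $s$-sparse $u$. Then $\rho(\mathcal A)\ge1/(12r)$ for every set of size $s$. For any fixed regression on any such support, Theorem 1 gives selection from a number of observations polynomial in $\log p$.

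## 5. Discussion

Bondell and Li (2009) sought variable selection under assumptions on the predictors alone. For normal predictors, and granted the hardness of noisy parity, Corollary 1 says exactly what those assumptions must be. They run against the intuition from linear models, where correlation hinders selection. Without a model, independent predictors are among the hardest. It is the irrelevant predictors, through their correlation with the relevant ones, that make $F$ informative.

The results have several limits. Normality and the lower eigenvalue bound are used throughout. Hardness concerns the class of all regressions, so particular regressions remain easy under fragmented designs. The constants grow quickly with $k$ and $L$, and we report no numerical study. Finally, Theorem 3(a) treats the optimal $W$ as precomputed, and we do not claim that it can be found efficiently. Theorem 2(a) needs no such computation.

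## Appendix: Justifications

### Outline of the proofs

Lemma 1 controls the random projection, and Lemma 2 controls the fit on the true support. With Proposition 2 they give Theorem 1, and hence part (a) of Theorems 2 and 3.

For part (b), Lemma 3 finds polynomially many nearly uncorrelated sparse combinations of the predictors. Their signs cannot serve directly as the bits of a parity problem, because a polynomial number of observations may reveal their dependence. Lemma 4 shows that products of a constant number of signs are uniform to any prescribed polynomial accuracy. It also shows that the map from predictors to bits can be inverted by simulation. The reverse reduction extracts exactly independent bits from an arbitrary design.

We use three standard bounds.

- An $m\times q$ standard normal matrix with $m\ge q$ has smallest singular value below $\sqrt m-\sqrt q-x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001).
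- Chernoff's bound gives $\Pr(\chi_m^2>2m)\le(2/e)^{m/2}$.
- If $x\in\mathbb R^m$ is spherically symmetric and $v$ is a unit vector, then $\Pr(|v^{\mathsf T}x|>y\|x\|)\le2e^{-my^2/2}$.

### Proofs of the propositions

*Proof of Proposition 1:* The null spaces of the quadratic forms in (2) decrease with $h$ and $k$, so they stabilize. Suppose a unit vector $v$ lies in all of them, and rotate so that $v$ is the first axis. Every Hermite coefficient of every $f_b$ that involves $z_1$ then vanishes. Hence $Y\perp\!\!\!\perp X\mid(Z_2,\ldots,Z_d)$, contrary to the minimality of $\mathcal S_{Y|X}$. This proves (a).

In (b), the central subspace within $\mathbb R^s$ does not depend on $\Sigma_{\mathcal A\mathcal A}$, since nonsingular normal laws have the same null sets. The quantity $\delta(h,k)\eta_{\min}^2$ is continuous in $\Sigma_{\mathcal A\mathcal A}$, which ranges over a compact set. It is nondecreasing in $(h,k)$, and by (a) it is eventually positive at each point. A finite cover gives (b). ∎

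*Proof of Proposition 2:* Put $F_0=\mathrm{Var}(F)^{-1/2}F$. Then $Z=\eta^{\mathsf T}\tilde X+RF_0$, the vectors $\tilde X$ and $F_0$ are independent, and $E(\tilde X\mid Z)=\Psi\eta Z$. Exponential tilting of $F_0$ gives, for $t\in\mathbb R^L$,

$$E\{\tilde Xg_b(Y)e^{t^{\mathsf T}F_0-\|t\|^2/2}\}=E\{\tilde Xf_b(Z+Rt)\}=\Psi\eta\,E\{Zf_b(Z+Rt)\}=\Psi\eta\,\nabla\Phi_b(Rt).$$

Suppose first that the monomials in $T$ are replaced by the orthonormal Hermite polynomials in $F_0$ of degree less than $k$. Comparing coefficients of $t$ gives $\theta=\eta\gamma$. Moreover, for each unit vector $v$,

$$\|\gamma^{\mathsf T}v\|^2=\sum_{b\le h}\sum_{l<k}\frac{\|(R^{\mathsf T})^{\otimes l}c_{b,l+1}[v]\|^2}{l!}\ \ge\ \lambda_{\min}(RR^{\mathsf T})^{k-1}\delta(h,k),$$

where we used $RR^{\mathsf T}\preceq I_d$.

The vector of monomials equals an invertible matrix $M$ times the vector of these polynomials, and $MM^{\mathsf T}$ is its second moment matrix. Passing to monomials therefore multiplies the bound by $\lambda_{\min}(MM^{\mathsf T})$. This eigenvalue is positive and continuous in $\mathrm{Var}(F)=I_L+G^{\mathsf T}\Sigma G$. It is bounded below on the compact set $I_L\preceq\mathrm{Var}(F)\preceq(1+2L)I_L$. ∎

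### Four lemmas

**Lemma 1** *If $L\ge16d$, then with probability at least $1-2e^{-L/32}$,*

$$\mathrm{tr}(G^{\mathsf T}\Sigma G)\le2L,\qquad RR^{\mathsf T}\succeq\frac{\rho_W(\mathcal S_{Y|X})}{12}I_d,\qquad \frac{\Sigma}{1+2L}\preceq\Psi\preceq\Sigma. \tag{7}$$

*Proof of Lemma 1:* The trace is a convex combination of $\chi^2_L$ variables, weighted by the eigenvalues of $\Sigma W$. By Jensen's inequality it obeys Chernoff's bound for $\chi_L^2$. So it exceeds $2L$ with probability at most $e^{-L/32}$.

The columns of $\mathrm{Cov}(Z,F)=\eta^{\mathsf T}\Sigma G$ are independent normal with covariance $\eta^{\mathsf T}\Sigma W\Sigma\eta\succeq\rho_W(\mathcal S_{Y|X})I_d$. With $x=\sqrt L/4$, the first standard bound shows that its smallest squared singular value is at least $L\rho_W(\mathcal S_{Y|X})/4$, except with probability $e^{-L/32}$. Dividing by $1+2L\le 3L$ gives the second claim. The third follows from $\Psi=(\Sigma^{-1}+GG^{\mathsf T})^{-1}$. ∎

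Let $s=|\mathcal A|$, let $\theta^\circ$ be the minimizer in $D(\mathcal A)$, and put $\nabla(B)=\mathbf X^{\mathsf T}Q(\mathbf T-\mathbf XB)/n$.

**Lemma 2** *Let $L\ge16d$ and fix $G$ satisfying (7). There is $C_1$, depending only on $\kappa,h,k,L,\varepsilon$, such that for $n\ge C_1s\log p$ the following hold with probability at least $1-\varepsilon-1/p$.*

1. *$\hat\Psi_{JJ}\succeq\Psi_{JJ}/4$ whenever $|J|\le n/(100\log p)$, and $\max_j\hat\Psi_{jj}\le2$, and $D(\emptyset)\le C_1$.*
2. *$\|\nabla(\theta^\circ)_j\|^2\le9D(\emptyset)(\log p)/n$ for all $j\notin\mathcal A$.*
3. *$\max_j\|\theta_j^\circ-\theta_j\|^2\le C_1(\log p)/n$ and $\|\Sigma^{1/2}(\theta^\circ-\theta)\|^2\le C_1s/n$.*

*Proof of Lemma 2:* Below, $\lesssim$ denotes a bound that holds, up to a constant with the permitted dependence, outside an event whose probability is a small fraction of $\varepsilon$.

*Part 1.* Since $Q\mathbf X=Q\tilde{\mathbf X}$, the matrix $n\hat\Psi$ is Wishart with $n-L$ degrees of freedom and scale $\Psi$. We may assume $n-L\ge0.64n$. There are at most $e^{n/100}$ sets $J$ of the largest permitted size. For each, the singular value bound with $x=\sqrt n/5$ gives $\hat\Psi_{JJ}\succeq\Psi_{JJ}/4$ except with probability $e^{-n/50}$. Smaller sets follow by restriction. Chernoff's bound handles the diagonal, since $\Psi_{jj}\le1$. Finally $nD(\emptyset)\le\|\mathbf T\|^2\lesssim n$ by Markov's inequality.

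*Part 2.* The matrix $\mathbf E=Q(\mathbf T-\mathbf X\theta^\circ)$ is a function of the data on $(X_{\mathcal A},F,Y)$. It is orthogonal to the columns of $\mathbf X_{\mathcal A}$ and $\mathbf F$, and $\|\mathbf E\|^2\le nD(\emptyset)$. For $j\notin\mathcal A$, the population residual of $X_j$ on $(X_{\mathcal A},F)$ is normal, has variance at most one, and is independent of $(X_{\mathcal A},F,Y)$. If $\mathbf r$ holds its $n$ values, then $n\nabla(\theta^\circ)_j=\mathbf r^{\mathsf T}\mathbf E$. By Gaussian concentration,

$$\Pr\{\|\mathbf r^{\mathsf T}\mathbf E\|>(1+2\sqrt{\log p})\|\mathbf E\|\}\le p^{-2}.$$

A union bound over $j$ gives the claim.

*Part 3.* Choose an $s\times s$ matrix $P$ with $P^{\mathsf T}\Psi_{\mathcal A\mathcal A}P=I_s$ whose first $d$ columns span $\mathrm{Span}(\eta_{\mathcal A})$. Split $P^{\mathsf T}\tilde X_{\mathcal A}$ into $\zeta\in\mathbb R^d$ and $\nu\in\mathbb R^{s-d}$. If $s=d$, the terms involving $\nu$ are absent.

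Since $Z$ is a function of $(\zeta,F)$, the standard normal vector $\nu$ is independent of $(\zeta,F,Y)$. Put $\Gamma=E(\zeta T^{\mathsf T})$. Let $\hat\Gamma$ and $\hat\Xi$ be the coefficients of $\zeta$ and $\nu$ in the least squares fit of $T$ on $(\zeta,\nu,F)$. Then

$$\theta^\circ_{\mathcal A}-\theta_{\mathcal A}=P\begin{pmatrix}\hat\Gamma-\Gamma\\ \hat\Xi\end{pmatrix}. \tag{8}$$

Let $Q_1$ project off the columns of $(\boldsymbol\zeta,\mathbf F)$. Part 1 with $J=\mathcal A$ shows that $\boldsymbol\zeta^{\mathsf T}Q\boldsymbol\zeta$ and the Schur complement $\boldsymbol\nu^{\mathsf T}Q_1\boldsymbol\nu$ have all eigenvalues at least $n/4$. We have

$$\hat\Xi=(\boldsymbol\nu^{\mathsf T}Q_1\boldsymbol\nu)^{-1}\boldsymbol\nu^{\mathsf T}Q_1\mathbf T.$$

Given the data on $(\zeta,F,Y)$, the mean of $\|\boldsymbol\nu^{\mathsf T}Q_1\mathbf T\|^2$ is at most $(s-d)\|\mathbf T\|^2$. Hence $\|\hat\Xi\|^2\lesssim(s-d)/n$.

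Next, $\hat\Gamma=\tilde\Gamma-K\hat\Xi$, where $K=(\boldsymbol\zeta^{\mathsf T}Q\boldsymbol\zeta)^{-1}\boldsymbol\zeta^{\mathsf T}Q\boldsymbol\nu$ and $\tilde\Gamma$ is the coefficient of $\zeta$ in the fit on $(\zeta,F)$ alone. That fit has bounded dimension and bounded moments, and $(\zeta,F_0)$ is standard normal. Chebyshev's inequality therefore gives $\|\tilde\Gamma-\Gamma\|^2\lesssim1/n$.

Given the data on $(\zeta,F,Y)$, the matrices $K$ and $\hat\Xi$ are independent, because they depend on orthogonal projections of $\boldsymbol\nu$. Conditioning also on $\hat\Xi$, the mean of $\|K\hat\Xi\|^2$ is $\mathrm{tr}\{(\boldsymbol\zeta^{\mathsf T}Q\boldsymbol\zeta)^{-1}\}\|\hat\Xi\|^2$. Thus $\|\hat\Gamma-\Gamma\|^2\lesssim1/n$. With (7) and (8), this proves the second bound.

For the first bound, note that $\|P_j\|^2=(\Psi_{\mathcal A\mathcal A}^{-1})_{jj}\le(1+2L)/\kappa$. Rotating $\nu$ leaves the law of the data unchanged, so each column of $\hat\Xi$ is spherically symmetric in $\mathbb R^{s-d}$. Apply the spherical bound to all $s$ rows of $P$ and all $H$ columns of $\hat\Xi$. The contribution of $\hat\Xi$ to every row of (8) then has squared norm

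$$\lesssim\frac{\log(2sH)}{s-d}\|\hat\Xi\|^2\lesssim\frac{\log p}{n}.$$

The contribution of $\hat\Gamma-\Gamma$ has squared norm $\lesssim1/n$. ∎

In the next lemma, $s$ and $\alpha$ are the constants in the hypothesis of Theorem 2(b) or 3(b). Decreasing $\alpha$ preserves either hypothesis, so we take $\alpha\le1$.

**Lemma 3** *Under either hypothesis, fix integers $m,t\ge1$ and put $N=\lfloor p^{\alpha/8}\rfloor$. For large $p$ there is a matrix $U$, with columns $u_{il}\in\mathbb R^p$ for $i\le N$ and $l\le t$, that has the following properties.*

1. *Each column has exactly $s$ nonzero entries, all at least $1/(2p)$ in absolute value. Also $\|U^{\mathsf T}\Sigma U-I_{Nt}\|_{\rm op}\le1/(3N^2)$.*
2. *Each $u_{i1}$ has an entry of absolute value at least $1/s$, in a position $j_i$ where all other columns vanish.*
3. *In the fragmented case, let an exceptional family be given. The union of the supports of $\{u_{il}:i\in\mathcal I,\ l\le t\}$ is exceptional for only a vanishing fraction of the sets $\mathcal I$ of size $m$.*

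*Proof of Lemma 3:* We first construct a law $\mu$ on $s$-sparse vectors with $u^{\mathsf T}\Sigma u=1$ such that independent draws $u,v$ satisfy

$$E(u^{\mathsf T}\Sigma v)^2=O(p^{-\alpha}). \tag{9}$$

Write $\tilde u=\Sigma^{1/2}u$ and $K_\mu=E(\tilde u\tilde u^{\mathsf T})$. The left side of (9) equals $\mathrm{tr}(K_\mu^2)$, and $\mathrm{tr}(K_\mu)=1$.

Suppose the design is fragmented, with $\pi_p(s,\alpha)\ge\pi_0>0$. Draw a set uniformly among those of size $s$ with $\rho<p^{-\alpha}$, and let $u$ attain the minimum in (4). Then $\|\Sigma u\|^2<p^{1-\alpha}$ and $\|u\|^2\le1/\kappa$. Any given index belongs to the set drawn for $v$ with probability at most $s/(p\pi_0)$. The Cauchy–Schwarz inequality over that set gives $E(u^{\mathsf T}\Sigma v)^2\le sp^{-\alpha}/(\kappa\pi_0)$.

Suppose instead that $\rho_s^*\le p^{-\alpha}$. As $\mu$ varies, $K_\mu$ ranges over a compact convex set. The matrix $M=\Sigma^{1/2}W\Sigma^{1/2}$ ranges over the positive semidefinite matrices of trace one. The minimax theorem gives

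$$\rho_s^*=\max_M\min_\mu\mathrm{tr}(MK_\mu)=\min_\mu\lambda_{\max}(K_\mu).$$

A minimizing $\mu$ has $\mathrm{tr}(K_\mu^2)\le\rho_s^*$, which proves (9).

In either case, each $u$ is carried by a set of size $s$. On that set, raise every entry of absolute value below $1/p$ to absolute value $1/p$, and renormalize. This moves $\tilde u$ by at most $2s/p$, so (9) is preserved. Each vector now has exactly $s$ nonzero entries, of absolute value at least $1/(2p)$.

Draw the $Nt$ columns independently from $\mu$. Since $p^{-\alpha}\le N^{-8}$, we have $E\|U^{\mathsf T}\Sigma U-I\|^2=O(N^{-6})$. So part 1 fails with probability $O(N^{-2})$.

Each $u$ has an entry of absolute value at least $1/s$, because $1=u^{\mathsf T}\Sigma u\le(\sum_j|u_j|)^2$. For fixed $j$,

$$\Pr(|u_j|\ge1/s)\le s^2Eu_j^2\le s^2\kappa^{-1}\{\mathrm{tr}(K_\mu^2)\}^{1/2}=O(N^{-4}).$$

A union bound over pairs of columns shows that part 2 fails with probability $O(N^{-2})$.

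Finally, $mt$ independent uniform sets of size $s$ are disjoint with probability $1-o(1)$, and their union is then a uniform set of size $mts$. In the fragmented case, the joint law of our $mt$ supports has density at most $\pi_0^{-mt}$ with respect to independent uniform sets. Each $\mathcal I$ thus gives an exceptional union with probability $o(1)$. By Markov's inequality, some realization satisfies all three parts. ∎

**Lemma 4** *Let $N\ge2t$, and let $\Omega=U^{\mathsf T}\Sigma U$ satisfy $\|\Omega-I_{Nt}\|_{\rm op}\le\tau=1/(3N^2)$. For $X\sim N(0,\Sigma)$, define*

$$\omega_i(X)=\prod_{l=1}^t\mathrm{sign}(u_{il}^{\mathsf T}X),\qquad i\le N.$$

1. *The law of $\omega(X)$ is within total variation distance $N^{1-t}$ of the uniform law.*
2. *Given any $w\in\{\pm1\}^N$, one can sample the law of $X$ given $\omega(X)=w$ in $O(p^2+N^3t^2)$ steps, with failure probability at most $2^{-N}$.*

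*Proof of Lemma 4:* Take any $q$ coordinates of $U^{\mathsf T}X$. Their covariance is $I_q+\Delta$, where the eigenvalues $\lambda_1,\ldots,\lambda_q$ of $\Delta$ lie in $[-\tau,\tau]$. For complex $z$ with $|z|<1/\tau$, let $\varphi_z$ be the analytic continuation of the $N(0,I_q+z\Delta)$ density, and put

$$\psi(z)=\int\prod_{r=1}^q\mathrm{sign}(v_r)\,\varphi_z(v)\,dv.$$

This function is analytic. If $|z|\le1/(2\tau)$, each $1+z\lambda_r$ has argument at most $\pi/6$ in absolute value. Integrating in an eigenbasis of $\Delta$ then gives

$$|\psi(z)|\le\int|\varphi_z|=\prod_{r=1}^q\left\{\frac{|1+z\lambda_r|}{\mathrm{Re}(1+z\lambda_r)}\right\}^{1/2}\le(2/\sqrt3)^{q/2}.$$

The $j$th derivative of $\varphi_z$ at $z=0$ is $\varphi_0$ times a polynomial in $v$ of degree at most $2j$. A monomial of degree less than $q$ omits some coordinate, so it is orthogonal to the product of signs under $\varphi_0$. Hence $\psi$ has a zero of order at least $q/2$ at the origin. The Schwarz lemma gives

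$$|\psi(1)|\le(2/\sqrt3)^{q/2}(2\tau)^{q/2}\le N^{-q}.$$

It follows that $|E\chi_{\mathcal I}\{\omega(X)\}|\le N^{-t|\mathcal I|}$ for every $\mathcal I$. By Fourier inversion on $\{\pm1\}^N$,

$$\big|2^N\Pr\{\omega(X)=w\}-1\big|\le(1+N^{-t})^N-1\le2N^{1-t}.$$

This proves part 1.

For part 2, draw $V\sim N\{0,(1+\tau)I_{Nt}\}$. Change the sign of $V_{i1}$ where necessary, so that $\prod_l\mathrm{sign}(V_{il})=w_i$ for all $i$. This samples the proposal law conditioned on those constraints. Accept $V$ with probability

$$\exp\big[-V^{\mathsf T}\{\Omega^{-1}-(1+\tau)^{-1}I\}V/2\big].$$

The matrix in braces is positive semidefinite, with operator norm at most $2\tau/(1-\tau^2)$. An accepted $V$ thus has the law $N(0,\Omega)$ conditioned on the constraints. The rejection probability is at most $\tau Nt/(1-\tau)\le1/2$, and we allow $N$ attempts. Finally draw an independent $X^\circ\sim N(0,\Sigma)$ and return

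$$X^\circ+\Sigma U\Omega^{-1}(V-U^{\mathsf T}X^\circ),$$

which has the law of $X$ given $U^{\mathsf T}X=V$. ∎

Multiplying signs to reduce bias is the classical XOR device. Rejection sampling is a standard tool in statistical reductions; see Brennan and Bresler (2020).

### Proof of Theorem 1

We have $\eta_{\min}^2\le d/(\kappa s)$, $\delta(h,k)\le hk$ and $\rho_W\le1$. For large $C$, condition (6) therefore implies $n\ge\max(C_1,200)s\log p$. We work on the events of Lemmas 1 and 2.

Proposition 2 gives (a). It also gives, for $j\in\mathcal A$,

$$\|\theta_j\|^2\ge c_0\,12^{1-k}\,C(\log p)/n.$$

Put $\kappa_0=\kappa/\{4(1+2L)\}$ and $\lambda=\phi D(\emptyset)/n\le aC_1(\log p)/n$. By Lemma 2(3), we can choose $C$ so large that

$$\theta_j^\circ\ne0\quad\text{and}\quad\|\theta^\circ_j\|^2\ge12\lambda/\kappa_0^2,\qquad j\in\mathcal A. \tag{10}$$

In particular $D(\emptyset)>0$, and so $\lambda>0$.

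Let $J=\mathcal A_n$. The criterion (5) starts at $n$ and decreases, so $|J|\le n/\phi$. Hence $|J\cup\mathcal A|\le n/(100\log p)$, and the block of $\hat\Psi$ on $J\cup\mathcal A$ has eigenvalues at least $\kappa_0$.

Adding $j\notin J$ would lower $D$ by at least $\|\nabla(\hat\theta)_j\|^2/\hat\Psi_{jj}$. Deleting $j\in J$ would raise $D$ by at most $\hat\Psi_{jj}\|\hat\theta_j\|^2$. Since the search has stopped, the decrease is at most $3\lambda/2$ and the increase is at least $\lambda/2$. Thus

$$\|\nabla(\hat\theta)_j\|^2\le3\lambda\quad(j\notin J),\qquad \|\hat\theta_j\|^2\ge\lambda/4\quad(j\in J). \tag{11}$$

Let $\Delta=\hat\theta-\theta^\circ$, so that $\hat\Psi\Delta=\nabla(\theta^\circ)-\nabla(\hat\theta)$. The rows of $\nabla(\theta^\circ)$ vanish on $\mathcal A$, and those of $\nabla(\hat\theta)$ vanish on $J$. Therefore

$$\kappa_0\|\Delta\|^2\le\sum_{j\in J\setminus\mathcal A}\|\Delta_j\|\,\|\nabla(\theta^\circ)_j\|+\sum_{j\in\mathcal A\setminus J}\|\Delta_j\|\,\|\nabla(\hat\theta)_j\|.$$

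In the first sum $\Delta_j=\hat\theta_j$. Lemma 2(2), (11) and the choice of $a$ give

$$\|\nabla(\theta^\circ)_j\|\le3\sqrt{\lambda/a}\le6\|\Delta_j\|/\sqrt a\le\kappa_0\|\Delta_j\|/2.$$

In the second sum $\Delta_j=-\theta^\circ_j$, and (10) and (11) give $\|\nabla(\hat\theta)_j\|\le\kappa_0\|\Delta_j\|/2$.

It follows that $\kappa_0\|\Delta\|^2\le\kappa_0\|\Delta\|^2/2$, so $\Delta=0$. By (10) and (11), the nonzero rows of $\theta^\circ$ and $\hat\theta$ are exactly $\mathcal A$ and $J$. This proves (b), and (c) follows from Lemma 2(3). ∎

### Proofs of Theorems 2 and 3

**Part (a).** Fix $s,h,k$. Under pervasiveness, a diagonal argument gives a sequence $r_p=p^{-o(1)}$ such that $\rho(\mathcal A)\ge r_p$ for all but a vanishing fraction of the sets of each size up to $s$. Under the hypothesis of Theorem 3(a), a maximizing $W$ has $\rho_W(\mathcal A)\ge r_p=\rho_s^*$ for all such sets.

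Apply Theorem 1 with $L=\max(16s,128)$, $\varepsilon=0.1$ and $n=\lceil C\log p/(\sigma r_p^{k-1})\rceil$. The step count follows from Section 3.2. Drawing $G$ takes $O(p)$ steps for $W=I_p/p$, and $O(p^2)$ steps for a precomputed $W^{1/2}$.

**Part (b): tractable selection makes parity easy.** Suppose selection is tractable with exponent $c$, and fix $m$. Every large $N$ equals $\lfloor p^{\alpha/8}\rfloor$ for some $p\le(2N)^{8/\alpha}$.

If $\beta_0<N^{-m}$, we compare the empirical correlations of $Y$ with all parities of size $m$. This solves the problem in $O(N^2\beta_0^{-3})$ steps. So assume $\beta_0\ge N^{-m}$, and put

$$t=\lceil24c/\alpha+2cm\rceil+2,\qquad d=mt.$$

We use the selection algorithm for sparsity $ds$, with $h=1$ and $k=d$. Take $U$ from Lemma 3, applied to the exceptional family of this algorithm if it has one. After a random permutation of the $N$ coordinates, we may assume that $\mathcal I$ is uniform among sets of size $m$.

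Consider the regression with $X\sim N(0,\Sigma)$, $Y\in\{\pm1\}$ and

$$E(Y\mid X)=\beta\chi_{\mathcal I}\{\omega(X)\}=\beta\prod_{i\in\mathcal I}\prod_{l\le t}\mathrm{sign}(u_{il}^{\mathsf T}X). \tag{12}$$

We check that it satisfies (3). Let $U_{\mathcal I}$ hold the $d$ columns involved, and put $\Omega_{\mathcal I}=U_{\mathcal I}^{\mathsf T}\Sigma U_{\mathcal I}$ and $\eta=U_{\mathcal I}\Omega_{\mathcal I}^{-1/2}$. Then

$$c_{1,d}=-\frac\beta2\,E\Big[\mathrm{He}_d(Z)\prod_{r=1}^d\mathrm{sign}\{(\Omega_{\mathcal I}^{1/2}Z)_r\}\Big].$$

If $\Omega_{\mathcal I}=I_d$, the expectation has entries $(2/\pi)^{d/2}$ at the permutations of $(1,\ldots,d)$ and zero elsewhere. In that case $\|c_{1,d}[v]\|^2/(d-1)!=\beta^2(2/\pi)^d/4$ for every unit $v$. The expectation is continuous at $I_d$ by dominated convergence, and $\Omega_{\mathcal I}\to I_d$ uniformly in $\mathcal I$. For large $N$ the same quantity is therefore at least $\beta^2(2/\pi)^d/8$.

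No direction can then be dropped, so $\eta$ is a basis of the central subspace and $\delta(1,d)\ge\beta^2(2/\pi)^d/8$. The support $\mathcal A$ is the union of the supports of the columns of $U_{\mathcal I}$. Since $\Omega_{\mathcal I}\preceq2I_d$, we have $\|\eta_j\|^2\ge\|(U_{\mathcal I})_j\|^2/2$ for each $j$, and so $\eta_{\min}^2\ge1/(8p^2)$. Thus (3) holds with

$$\sigma=(2/\pi)^d\beta_0^2/(64p^2).$$

With this $\sigma$, the selection algorithm takes $O(N^{24c/\alpha}\beta_0^{-2c})=O(N^{t-2})$ steps.

Whenever it requests an observation, take a parity observation $(\omega,Y)$. Use Lemma 4(2) to draw $X$ given $\omega(X)=\omega$, and supply $(X,Y)$. Conditionally on $\omega$, this pair has the same law as under (12). By Lemma 4, its law is within $N^{1-t}+2^{-N}$ of (12) in total variation. The error over all requests is $O(1/N)$.

By Lemma 3(3), $\mathcal A$ is exceptional with probability $o(1)$. The algorithm therefore returns $\mathcal A$ with probability at least $2/3-o(1)$. Lemma 3(2) then gives

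$$\mathcal I=\{i:j_i\in\mathcal A\}.$$

This decoding uses only the absence of false selections and the selection of rows with $\|\eta_j\|\ge1/(2s)$.

Each simulated observation costs $O(p^2)$ steps. The total is $O(N^{(24c+16)/\alpha}\beta_0^{-2c})$, and its exponents do not depend on $m$. Hence sparse noisy parity is easy.

**Part (b): easy parity makes selection tractable.** We prove this on all supports and for every design satisfying (1). Fix $s,h,k$ and assume (3). Constants below depend only on $\kappa,s,h,k$.

*Step 1: independent normal coordinates.* To each observation attach

$$V=\sqrt\kappa\,\Sigma^{-1}X+\xi',\qquad \xi'\sim N(0,I_p-\kappa\Sigma^{-1}),$$

with $\xi'$ independent of $(X,Y)$. Then $V\sim N(0,I_p)$ and $\mathrm{Cov}(Z,V)=\sqrt\kappa\,\eta^{\mathsf T}$. In particular, $V_{\mathcal A^c}$ is independent of $(V_{\mathcal A},Y)$.

Exponential tilting gives $E\{g_b(Y)e^{x^{\mathsf T}V-\|x\|^2/2}\}=\Phi_b(\sqrt\kappa\,\eta^{\mathsf T}x)$. Differentiating at zero, and writing $e_j$ for the $j$th coordinate vector, we obtain

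$$E\{g_b(Y)\mathrm{He}_l(V)\}[e_j]=\kappa^{l/2}\,\eta^{\otimes(l-1)}c_{b,l}[\eta_j].$$

This tensor has at most $s^{l-1}$ nonzero entries, all indexed within $\mathcal A$. Also $\eta^{\mathsf T}\eta\succeq I_d/s$, because $\Sigma_{\mathcal A\mathcal A}\preceq sI$. By (2) and (3), for each $j\in\mathcal A$ there are $b\le h$, a set $\mathcal I$ with $j\in\mathcal I\subseteq\mathcal A$, and degrees $l_i\in\{1,\ldots,k\}$ such that

$$\Big|E\Big\{g_b(Y)\prod_{i\in\mathcal I}\mathrm{He}_{l_i}(V_i)\Big\}\Big|\ge c_1\sqrt\sigma. \tag{13}$$

*Step 2: independent bits.* For $B\ge1$, let $\psi_l$ be the function $\mathrm{He}_l\,\mathrm{Ind}(|\mathrm{He}_l|\le B)$, centred under $N(0,1)$. Then $|\psi_l|\le2B$. Since $\mathrm{He}_l$ has all moments, its $L^2$ distance from $\psi_l$ is $O(B^{-s})$. By independence, the same bound holds for the product in (13). Taking $B^s$ of order $\sigma^{-1/2}$, with a large constant, preserves (13) with $\psi_{l_i}$ in place of $\mathrm{He}_{l_i}$ and $c_1/2$ in place of $c_1$.

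The algorithm proceeds in independent rounds. At the start of a round, choose $b\le h$, degrees $l_1,\ldots,l_p\in\{1,\ldots,k\}$ and a sign, all uniformly. For each observation, put $Y'=\pm\{2g_b(Y)-1\}$ with that sign. Draw $\omega_i\in\{\pm1\}$ independently, with conditional means $\psi_{l_i}(V_i)/(2B)$.

Then $\omega$ is uniform on $\{\pm1\}^p$. The Fourier coefficient $E\{Y'\chi_{\mathcal I'}(\omega)\}$ vanishes unless $\mathcal I'\subseteq\mathcal A$. With probability at least $k^{-s}/(2h)$, the choices of the round match (13) and its sign. The coefficient of $\mathcal I$ is then at least $c_1\sqrt\sigma/(2B)^s$, which is at least $\beta_0=c_2\sigma$ for a constant $c_2>0$.

*Step 3: isolating one coefficient.* This step is the random projection argument of Feldman et al. (2009). At the start of the round, also draw $s+1$ independent uniform pairs $(a_q,\epsilon_q)\in\{\pm1\}^p\times\{\pm1\}$. Multiply each observation $(\omega,Y')$, coordinatewise, by the product of a fresh uniformly chosen subset of these pairs.

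The bits remain uniform. The coefficient of each $\mathcal I'$ is multiplied by

$$\prod_{q=1}^{s+1}\frac{1+\epsilon_q\chi_{\mathcal I'}(a_q)}2\in\{0,1\}.$$

These multipliers are pairwise independent with mean $2^{-s-1}$. With probability at least $2^{-s-2}$, therefore, $\mathcal I$ is the only subset of $\mathcal A$ whose multiplier is one. The transformed observations then form a sparse noisy parity problem with set $\mathcal I$ and bias at least $\beta_0$. Run the parity algorithm for every size $m\le s$, stopping each run at its step bound.

*Step 4: validation.* For each returned set, estimate its coefficient from $O(\beta_0^{-2})$ fresh pairs generated as in Step 2. Accept the set if the estimate exceeds $\beta_0/2$. By Hoeffding's inequality, with error probability as small a constant as we wish, sets not contained in $\mathcal A$ are rejected and sets with coefficient at least $\beta_0$ are accepted.

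For each $j\in\mathcal A$, a round produces a set of the latter kind containing $j$ with probability at least $k^{-s}2^{-s-4}/h$. After a constant number of rounds, the union of the accepted sets equals $\mathcal A$ with probability at least $2/3$. If parity is easy with exponent $c$, the total cost is $O\{p^2(p/\sigma)^{\max(c,2)}\}$. This completes the proofs of both theorems. ∎

*Proof of Corollary 1:* Sufficiency is part (a) of Theorems 2 and 3. If either condition fails, the hypothesis of the corresponding part (b) holds along a subsequence of dimensions $p$. The first reduction treats one $p$ at a time. Tractability would thus make parity easy along the infinite set of values $N=\lfloor p^{\alpha/8}\rfloor$. ∎
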